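\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{On Age of Information for Long Lines of Ber/Geo/1/$c$ Queues: Exact Asymptotics for Every Finite Size $c\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the age of information (AoI) at the end of $n$ discrete time queues in tandem. The source is Bernoulli with fixed rate $p\in(0,1)$, and all service times are geometric with parameter $\gamma\in(0,1)$. Each node serves packets in order, holds at most $c\geq2$ of them, and on overflow discards the packet in a prescribed position. We prove that, as $n\to\infty$, the stationary AoI equals $n/\gamma+(1+o(1))a_n$, in probability and in mean. For $c=2$ we obtain $a_n\sim\gamma^{-1}\sqrt{3\sqrt3(1-\gamma)n\ln n/(2\pi)}$. For $c\geq3$, $a_n$ grows like $n^{1-1/c}$, with a constant given by a convergent series. We also determine the throughput, with its constant, and show that the delivered stream is asymptotically Bernoulli. None of these leading terms depends on $p$ or on the position discarded. As a consequence, of two fixed node sizes the larger gives the larger average AoI on all sufficiently long lines, even when waiting packets are replaced by fresh ones.
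\end{abstract}

\section{Introduction}

Status updates often cross many relays before they reach the node that uses them, and each relay can store only a few packets. The freshness of the received updates is measured by the age of information (AoI), the time elapsed since the generation of the newest delivered packet \cite{KYG}. A basic design question is how the storage at the relays affects this age.

For one hop, much is known. Blocking and replacement in small buffers were analyzed in \cite{CCE}, and a general formula for the AoI distribution was given in \cite{IMTT}. Zhang and Xu \cite{ZX} studied the discrete time Ber/G/1/1 queue through the balance equations of a vector of ages. They stressed that systems of finite and infinite size need different analyses, and proposed carrying their approach to further systems. A recursion for a single queue of any finite size appears in \cite{Rec}.

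For many hops, exact results mainly concern the two extremes of storage. In a line of preemptive memoryless servers, the AoI is a sum of independent variables \cite{Yates}, and preemption is optimal \cite{BSS}. Non-preemptive bufferless lines were treated for a small number of nodes in \cite{KMK}, and a recursion for their mean peak age was found in \cite{SSMD}. Lines with unlimited buffers are considered in \cite{CVSP}. Between these extremes, the number of states is exponential in the number of hops and the usual product form is lost. For the closely related finite-buffer erasure lines, \cite{VTF} gives bounds and decoupling approximations of throughput and delay.

The closest earlier work concerns throughput. Mom\v{c}ilovi\'c and Squillante \cite{MS} studied linear loss networks and identified a critical regime in which the input rate vanishes as the line grows. Choi and Mom\v{c}ilovi\'c \cite{CM} studied that regime for finite buffers, and we do not claim the critical scale as new. Decay laws of the types $t^{-1/c}$ and $\sqrt{\ln t/t}$ are also predicted in physics for independent walkers that react in groups of $c+1$ \cite{Krap,Lee}.

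In this paper, we solve the long line of identical Ber/Geo/1/$c$ queues to leading order, for every fixed $c\geq2$ and every fixed source rate in $(0,1)$. The work goes beyond the above in two respects. First, we find the exact asymptotic throughput when the source rate does not vanish, so that almost all packets are lost on the way. Packets delay one another, so they are not independent walkers, and the constant reflects this. Second, we find the stationary AoI, which depends on the delays of the rare packets that survive. Its excess over the pure service time $n/\gamma$ has order $\sqrt{n\ln n}$ for $c=2$ and $n^{1-1/c}$ for $c\geq3$, and we identify both constants. To our knowledge, even these orders were not known.

Several ideas in the proofs are borrowed. Obtaining a rough density bound first and a rate equation afterwards follows the work on coalescing walks in \cite{BG,BK}. Convergence to a memoryless stream in lossless lines goes back to \cite{MP}, the parabolic service curve to \cite{GW,Sep}, and the comparison by crossing paths is as in \cite{CP}. Our task is to make these mechanisms work in the presence of losses.

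Section II describes the model. Section III states the results, and Section IV evaluates their constants. Section V concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}

Fix $p,\gamma\in(0,1)$ and an integer $c$. Unless stated otherwise, $c\geq2$. Put $q=1-\gamma$ and $\sigma^2=q/\gamma^2$. A service time $B$ satisfies $\Pr\{B=j\}=q^{j-1}\gamma$ for $j\geq1$, so it has mean $1/\gamma$ and variance $\sigma^2$.

Let $d_0(t)$, $t\in\mathbb Z$, be independent Bernoulli($p$) variables. If $d_0(t)=1$, a packet with timestamp $t$ reaches node 1 at the start of slot $t+1$. Let $\omega_k(t)$ be further independent Bernoulli($\gamma$) variables. A slot with $\omega_k(t)=1$ is an \emph{opportunity} of node $k$.

Let $Q_k(t)$ be the number of packets at node $k$ in slot $t$, including the one in service, and let $d_k(t)$ indicate a departure. Then
\begin{equation}\label{dyn}
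\begin{aligned}
d_k(t)&=\omega_k(t)\mathbf 1\{Q_k(t)\geq1\},\\
Q_k(t+1)&=\min\{c,\;Q_k(t)-d_k(t)+d_{k-1}(t)\}.
\end{aligned}
\end{equation}

Packets are served in order of arrival. When $c+1$ packets compete for node $k$, the one in a prescribed position is dropped, and we write $\ell_k(t)=1$. The position may depend on $k$. Dropping the last packet gives the ordinary Ber/Geo/1/$c$ rule. For $c=2$, dropping the middle packet gives the replacement queue Ber/Geo/1/2*. The case of one node with $c=1$ and blocking is the Ber/Geo/1/1 system of \cite{ZX}.

The destination receives the output of node $n$. The first $n$ nodes regenerate whenever they are all empty, so they have a unique stationary version, which we use throughout.

\begin{Definition}
The AoI $\Delta_n(t)$ is $t$ minus the largest timestamp that has left node $n$ by the end of slot $t$. We write $\Delta_n$ for a variable with its stationary law. The average AoI is $\overline\Delta_n=\E\Delta_n$, and the throughput is $\theta_n=\E d_n(0)$.
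\end{Definition}

The problem is to determine $\theta_n$ and $\Delta_n$ as $n\to\infty$, with $p$, $\gamma$ and $c$ fixed.

\section{Discrete AoI of Long Lines: Ber/Geo/1/$c$ Queues}

\subsection{Throughput and stationary AoI: general size}

The constants come from a system of only $c+1$ packets. Start packets $0,\dots,c$ together at the first node of an otherwise empty line with unlimited buffers. Packet $i$ leaves node $m$ at time
\begin{equation}\label{lpp}
U_i(m)=\max\{U_i(m-1),U_{i-1}(m)\}+B_{i,m},
\end{equation}
where $U_i(0)=U_{-1}(m)=0$ and the $B_{i,m}$ are independent copies of $B$. Define
\begin{equation}\label{Gam}
\Gamma_n=\sum_{m=0}^{n}\E\,q^{U_c(m)-U_0(m)},\qquad
\rho_n=\frac{\gamma}{q}\Big(\frac{\Gamma_n}{cn}\Big)^{1/c}.
\end{equation}
Thus $\Gamma_n$ is the expected number of nodes, among the first $n+1$, at which all $c+1$ packets are present simultaneously.

\begin{Lemma}\label{L1}
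For $c\geq3$, $\Gamma_n$ converges to a limit $\Gamma\in(1,\infty)$. For $c=2$,
\[
\Gamma_n\sim\frac{3\sqrt3\,q}{4\pi}\ln n .
\]
\end{Lemma}

Lemma \ref{L1} is proved in Appendix A.

\begin{Theorem}\label{T1}
In the model of Section II, fix $c\geq2$ and $p,\gamma\in(0,1)$. Then $\theta_n\sim\rho_n$. Moreover, $d_n$ has a stationary coupling with a Bernoulli($\rho_n$) process under which the two differ in a fraction $o(\rho_n)$ of the slots.
\end{Theorem}

The proof is in Appendix C and uses the estimates of Appendix B. The next theorem is our main result.

\begin{Theorem}\label{T2}
In the model of Section II, fix $c\geq2$ and $p,\gamma\in(0,1)$, and let
\begin{equation}\label{an}
a_n=\frac{c}{(c-1)\gamma}\Big(\frac{\Gamma_n}{c}\Big)^{1/c}n^{1-1/c}.
\end{equation}
For every choice of the dropped positions,
\[
\E\Big|\Delta_n-\frac n\gamma-a_n\Big|=o(a_n)\qquad(n\to\infty).
\]
In particular,
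\[
\overline\Delta_n-\frac n\gamma\sim a_n\sim\frac{c}{c-1}\,\sigma^2n\,\theta_n .
\]
\end{Theorem}

Theorem \ref{T2} is proved in Appendix D.

The formulas can be read informally as follows. A single node with a light Bernoulli input of rate $\theta$ drops about $(q/\gamma)^c\theta^{c+1}$ packets per slot. In a line, $c+1$ packets that come together would do so at about $\Gamma_n$ nodes, but only the first meeting causes a drop. Hence
\[
\theta_k-\theta_{k+1}\approx(q/\gamma)^c\,\theta_k^{c+1}/\Gamma_k ,
\]
which leads to $\rho_n$. A stream of rate $\theta_k$ waits about $\sigma^2\theta_k$ slots at node $k$, and these waits add up to $a_n$.

Treating the input of every node as exactly Bernoulli would replace $\Gamma_n$ by 1. That approximation therefore has the wrong constant for $c\geq3$ and the wrong order for $c=2$, although the stream is asymptotically Bernoulli.

\subsection{Explicit form: Ber/Geo/1/2 and Ber/Geo/1/2* queues}

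\begin{Corollary}\label{C1}
For $c=2$ and fixed $p,\gamma\in(0,1)$, with or without replacement of the waiting packet,
\begin{align*}
\theta_n&\sim\gamma\sqrt{\frac{3\sqrt3\,\ln n}{8\pi(1-\gamma)n}},\\
\overline\Delta_n-\frac n\gamma&\sim\frac1\gamma\sqrt{\frac{3\sqrt3\,(1-\gamma)}{2\pi}\,n\ln n}.
\end{align*}
\end{Corollary}

\begin{proof}
Insert Lemma \ref{L1} into Theorems \ref{T1} and \ref{T2}.
\end{proof}

On a single hop, one waiting place with replacement can lower the AoI \cite{CCE}. On a long line the comparison is reversed.

\begin{Corollary}\label{C2}
Fix $p,\gamma\in(0,1)$ and sizes $1\leq c<c'$, with any dropped positions. Then $\overline\Delta_n^{(c)}<\overline\Delta_n^{(c')}$ for all large $n$, and
\[
\frac{\overline\Delta_n^{(c)}-n/\gamma}{\overline\Delta_n^{(c')}-n/\gamma}\to0 .
\]
\end{Corollary}

The proof is at the end of Appendix D.

\section{Numerical Results}

The table evaluates the leading terms for $\gamma=1/2$, where $n/\gamma=2n$. The constant $\Gamma$ depends on $c$. The entries are computed from the formulas and are not simulation results.

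\begin{center}
\begin{tabular}{c|c|c}
$c$ & $\theta_n$ & $\overline\Delta_n-2n$\\ \hline
2 & $0.322\sqrt{\ln n/n}$ & $1.286\sqrt{n\ln n}$\\
3 & $0.693\,\Gamma^{1/3}n^{-1/3}$ & $2.080\,\Gamma^{1/3}n^{2/3}$\\
4 & $0.707\,\Gamma^{1/4}n^{-1/4}$ & $1.886\,\Gamma^{1/4}n^{3/4}$
\end{tabular}
\end{center}

For comparison, the excess age is $O(\sqrt n)$ when $c=1$. With unlimited buffers and $p=1/4$, the mean packet delay is $3n$. The finite sizes fill the range between square-root and linear excess. For $c=2$ the proof needs $\ln n$ to be large, so convergence may be slow.

If time is measured in mean service times, the coefficient of $\sqrt{n\ln n}$ in Corollary \ref{C1} is $0.909\sqrt{1-\gamma}$. The slot length enters only through the factor $\sqrt{1-\gamma}$, which tends to 1 as slots become short.

\section{Conclusion}

We determined the leading terms of the throughput and of the excess AoI for long lines of identical Ber/Geo/1/$c$ queues with $c\geq2$. Larger buffers deliver more packets, but each delivered packet waits longer, and the excess AoI is proportional to $n$ times the throughput.

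The proofs use geometric service, through monotonicity and the Burke property. General service times, unequal nodes, the continuous time model and the fluctuations of $\Delta_n$ around its mean are not treated here.

\newpage
\onecolumn
\appendices

\section{Proof of Lemma \ref{L1} and Meeting Probabilities}

Throughout the appendices, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

\subsection{Proof of Lemma \ref{L1}}

Let $m>c$. We use the following standard consequence of the Robinson--Schensted--Knuth correspondence \cite{Joh}. The array $(B_{i,j}-1)_{0\leq i\leq c,\,1\leq j\leq m}$ determines a pattern of interlacing partitions $\lambda^{(0)},\dots,\lambda^{(c)}$, where $\lambda^{(i)}$ has $i+1$ parts and $U_i(m)=\lambda^{(i)}_1+m+i$. Each pattern with top row $\lambda^{(c)}=\lambda$ has probability proportional to $q^{|\lambda|}s_\lambda(1^m)$, where $s_\lambda$ is the Schur polynomial.

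Put $x_j=\lambda_j+c+1-j$ and $V(x)=\prod_{i<j}(x_i-x_j)$. By Weyl's dimension formula, this probability is proportional to $V(x)\prod_jf(x_j)$, where $f$ is the law of a sum of $m-c$ copies of $B-1$. The same formula shows that there are $V(x)/(1!\cdots c!)$ patterns with top row $\lambda$.

For $a\in\mathbb Z_+^c$, let $\nu_a(x)$ count those patterns for which $\lambda_1^{(i)}-\lambda_1^{(i-1)}=a_i$ for all $i$. The probability of these increments is
\begin{equation}\label{Pa}
P_m(a)=1!\cdots c!\;\frac{\E[V(x)\nu_a(x)]}{\E[V(x)^2]},
\end{equation}
where $x$ is now the decreasing rearrangement of $c+1$ independent samples from $f$.

Given the top row and $a$, only $c(c-1)/2$ entries are free, so $\nu_a\leq(x_1-x_{c+1})^{c(c-1)/2}$. The degree of $V$ is $c(c+1)/2$. The central limit theorem, with convergence of moments, therefore gives $P_m(a)\leq Cm^{-c/2}$ uniformly in $a$. Since
\[
\E\,q^{U_c(m)-U_0(m)}=\sum_aq^{c+a_1+\dots+a_c}P_m(a),
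\]
the series \eqref{Gam} converges for $c\geq3$. Its first term is 1 and the others are positive.

Let $c=2$. Whenever $\lambda_1-\lambda_2\geq a_1+a_2$, the single free entry ranges over $[\lambda_3,\lambda_2]$, so $\nu_a=x_2-x_3$. Hence, for ordered standard normal variables $Z_1>Z_2>Z_3$,
\[
m\sigma^2P_m(a)\to\frac{2\,\E[V(Z)(Z_2-Z_3)]}{\E[V(Z)^2]}.
\]
In polar coordinates on the plane orthogonal to $(1,1,1)$, we have $Z_2-Z_3=\sqrt2\,r\sin\phi$ and $V=r^3\sin(3\phi)/\sqrt2$. Here $\phi$ is uniform on $(0,\pi/3)$ and independent of $r$, with $\E r^4=8$ and $\E r^6=48$. The denominator equals 12, and the numerator equals
\[
16\cdot\frac3\pi\int_0^{\pi/3}\sin3\phi\,\sin\phi\,d\phi=\frac{9\sqrt3}{\pi}.
\]
By dominated convergence,
\[
\E\,q^{U_2(m)-U_0(m)}\sim\frac{q^2}{\gamma^2}\cdot\frac{3\sqrt3}{4\pi\sigma^2m}=\frac{3\sqrt3\,q}{4\pi m}.
\]
Summing over $m$ proves Lemma \ref{L1}.\qed

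\subsection{The gap chain}

Consider $c+1$ packets alone in a line with unlimited buffers. Let $Y_i(t)$ be the distance in nodes between packets $i-1$ and $i$. With independent Bernoulli($\gamma$) coins $\zeta_0,\dots,\zeta_c$, one step of the chain $Y$ on $\mathbb Z_+^c$ is
\begin{equation}\label{gap}
Y_i'=Y_i+\mu_{i-1}-\mu_i,\qquad \mu_0=\zeta_0,\qquad \mu_i=\zeta_i\mathbf 1\{Y_i\geq1\}\quad(i\geq1).
\end{equation}
The new state is nondecreasing in $Y$ and in $\mu_0$. Let $P$ be the transition matrix, and define
\[
G_T=\sum_{t=0}^TP^t(0,0),\qquad F_T(y)=\Pr\nolimits_y\{Y(t)=0\text{ for some }1\leq t\leq T\},\qquad e_T=1-F_T(0).
\]
The function $F_T$ is nonincreasing in $y$.

\emph{Group domination.} A \emph{group} is a set of $c+1$ consecutive packets in a line, which may contain other packets. In each slot, give a packet the variable $\omega$ of its node as its coin if it is at the head of the queue, and an independent coin otherwise. These coins are independent of one another and of the past. Until a member is dropped, the gaps of the group follow \eqref{gap}, except that $\mu_0\leq\zeta_0$. They are therefore bounded by the chain $Y$ driven by the same coins. When this chain reaches 0, all members are at one node, or a member has been dropped. With nodes of size $c$, only the second case is possible.

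\emph{Size of $G_T$ and $e_T$.} Starting from $Y=0$, the expected time that all packets spend together at node $m+1$ is
\[
\E(U_0(m+1)-U_c(m))^+=\gamma^{-1}\E\,q^{U_c(m)-U_0(m)}.
\]
A packet makes at most $T$ moves in $T$ slots, and $\E(U_0(\lfloor\gamma T/2\rfloor+1)-T)^+$ is bounded. Thus $\Gamma_{\lfloor\gamma T/2\rfloor}-C\leq\gamma G_T\leq\Gamma_T$, and $\gamma G_\infty=\Gamma$ for $c\geq3$. The last-visit decomposition gives $\sum_{t\leq T}P^t(0,0)e_{T-t}=1$. Since $G_T$ is slowly varying and $e_T$ is monotone, Karamata's Tauberian theorem applies. We obtain
\begin{equation}\label{Ge}
G_T\sim\Gamma_T/\gamma,\qquad e_T\sim1/G_T .
\end{equation}

\begin{Lemma}\label{L2}
Let $A\geq1$ and $\mathcal B=\mathbb Z^c\cap[\sqrt T/A,\,A\sqrt T]^c$.
\begin{enumerate}
\item[(i)] As $T\to\infty$, $\sum_{y\in\mathcal B}F_T(y)\geq(1-C/A-o(1))\,q^cT/G_T$, with $C$ independent of $A$.
\item[(ii)] For $y\in\mathcal B$, $F_T(y)\leq CA^cT^{1-c/2}/G_T$.
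\item[(iii)] There is an integer $A_0$ such that $F_T(y)\geq C^{-1}T^{1-c/2}/G_T$ whenever $R\geq1$ is an integer, $T=A_0^2R^2$ and $y\in[0,R]^c$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $w(y)=q^{\#\{i:y_i=0\}}$, and let a bar reverse the order of coordinates. A move vector $\mu\in\{0,1\}^{c+1}$ is allowed from $y$ exactly when $\mu_i\leq y_i$ for $i\geq1$. Its probability is then $\gamma^{|\mu|}q^{c+1-|\mu|}/w(y)$. Since $y_i'-\mu_{i-1}=y_i-\mu_i$, the vector $\mu$ leads from $y$ to $y'$ exactly when $\bar\mu$ leads from $\bar y'$ to $\bar y$. Hence $w(y)P(y,y')=w(y')P(\bar y',\bar y)$. Reversing paths at their first visit to 0 gives
\begin{equation}\label{cap}
\sum_yw(y)F_T(y)=q^c\sum_{t=0}^{T-1}e_t\sim q^cT/G_T .
\end{equation}
The strong Markov property gives $F_T(y)G_T\leq\sum_{t\leq2T}P^t(y,0)$. Reversing again,
\begin{equation}\label{out}
\sum_{y\notin\mathcal B}w(y)F_T(y)\leq\frac{q^c}{G_T}\sum_{t\leq2T}\Pr\nolimits_0\{Y(t)\notin\mathcal B\}.
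\end{equation}

Start from 0, and let $M_i(t)$ count the moves of packet $i$. For $i\geq1$ we have $M_i(t+1)=\min\{M_i(t)+\zeta_i(t),M_{i-1}(t)\}$. Induction on $i$ and Doob's inequality give $\E\max_{t\leq T}(\gamma t-M_i(t))\leq C\sqrt T$. It follows that
\[
\E Y_i(T)\leq C\sqrt T,\qquad \gamma\sum_{t<T}\Pr\{Y_i(t)=0\}=\gamma T-\E M_i(T)\leq C\sqrt T .
\]

Let $j\geq1$, and put $Y_0\equiv1$. When $Y_{i-1},Y_i\geq1$, the expected increment of $(Y_i-j)^+$ is $\gamma q\mathbf 1\{Y_i=j\}$. Otherwise it is at least $-1$. Summing over time gives $\sum_{t<T}\Pr\{Y_i(t)=j\}\leq C\sqrt T$, uniformly in $j\geq0$.

This bound and Markov's inequality show that the right side of \eqref{out} is at most $(C/A)T/G_T$ when $T\geq A^2$. As $w=1$ on $\mathcal B$, part (i) follows from \eqref{cap}.

For (ii), monotonicity gives $F_T(y)\prod_iy_i\leq\sum_{y'}w(y')F_T(y')\leq CT/G_T$.

For (iii), choose $A=A_0$ so large that $\mathcal B$ carries half of the sum \eqref{cap} for all $T\geq A_0^2$. Some point of $\mathcal B$ then satisfies the stated lower bound, and it dominates every $y\in[0,R]^c$.
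\end{proof}

\section{Comparison With the Lossless Line}

\subsection{Basic facts}

A \emph{stream} is a $\{0,1\}$-valued process, and $\Ber(r)$ denotes a Bernoulli stream of rate $r$. Unless stated otherwise, the inputs of a block of nodes are jointly stationary and ergodic, and independent of the opportunities in that block. Write $\|d\|=\E|d(0)|$.

We call the line \eqref{dyn} \emph{lossy}. The \emph{lossless} line has $c=\infty$ and the same opportunities. Both are constructed as limits of lines started empty in the remote past. We use lossless lines only with input rate below $\gamma$. They are then stable and preserve the rate \cite{Loy}.

\emph{(F1) Monotonicity and contraction.} By \eqref{dyn}, queue lengths and departures increase with the input, and they are at most those of the lossless line. The quantity $Q_k$ is the sum of its nondecreasing functions $(Q_k-\omega_k)^+$ and $d_k$. The truncation at $c$ is a splitting of the same kind. So two lossy lines with the same opportunities satisfy
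\[
|Q_k-Q_k'|(t+1)+|d_k-d_k'|(t)+|\ell_k-\ell_k'|(t)\leq|Q_k-Q_k'|(t)+|d_{k-1}-d_{k-1}'|(t).
\]
Taking expectations and summing,
\begin{equation}\label{contr}
\|d_m-d_m'\|+\sum_{k\leq m}\|\ell_k-\ell_k'\|\leq\|d_0-d_0'\| .
\end{equation}
Applying this to $d_0$ and $\min(d_0,d_0')$ also gives $\|(d_m-d_m')^+\|\leq\|(d_0-d_0')^+\|$.

\emph{(F2) Burke property} \cite{HB,Dad}. Feed the lossless line with $\Ber(r)$, $r<\gamma$. Each output is then $\Ber(r)$. The queue lengths $\xi_k$ in a given slot are independent, with
\[
\Pr\{\xi_k=j\}=\frac r\gamma(1-\alpha)\alpha^{j-1}\quad(j\geq1),\qquad \alpha=\frac{rq}{\gamma(1-r)} .
\]
Given that a packet enters in a specified slot, its sojourn times at the nodes are independent and geometric with parameter $v=(\gamma-r)/(1-r)$. Note that $1/v=1/\gamma+\sigma^2r+O(r^2)$.

\emph{(F3) Maximal ergodic inequality.} For a stationary stream $d$, the probability that $(t-j,t]$ contains more than $aj$ packets for some $j\geq1$ is at most $\|d\|/a$. The same holds forward in time.

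\emph{(F4) A minimum formula.} Let $N_k$ and $\Lambda_k$ be counting functions of $d_k$ and $\ell_k$, normalized so that $Q_k(t+1)=N_{k-1}(t)-\Lambda_k(t)-N_k(t)$. Then
\[
N_k(t)=\min\{N_k(t-1)+\omega_k(t),\;N_{k-1}(t-1)-\Lambda_k(t-1)\}.
\]
Iterating gives
\begin{equation}\label{minplus}
N_m(t)=\min_{t_0<\dots<t_m=t}\Big\{N_0(t_0)+\sum_{k=1}^m\;\sum_{j=t_{k-1}+2}^{t_k}\omega_k(j)-\sum_{k=1}^m\Lambda_k(t_{k-1})\Big\}.
\end{equation}
The minimum is attained by the \emph{canonical chain}, in which $t_{k-1}+1$ is the last unused opportunity of node $k$ up to slot $t_k$. The formula holds pathwise for any pattern of packet removals.

Call the double sum in \eqref{minplus} the cost of the chain. Let $S(t',t)$ be the least cost of a chain from $t'$ to $t$, and put $S(t',t)=0$ for $t'>t-m$. In the lossless line,
\begin{equation}\label{conv}
N_m(t)=\min_{t'}\{N_0(t')+S(t',t)\}.
\end{equation}
The function $S$ is nonincreasing in $t'$ and nondecreasing in $t$. Replacing two chains by their pointwise minimum and maximum preserves their total cost. Therefore
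\begin{equation}\label{monge}
S(t',t)-S(t',t-1)\geq S(t'',t)-S(t'',t-1)\qquad(t'\leq t''<t-m).
\end{equation}

\subsection{Scaling}

Put $\rho=\rho_n$, $L=\sigma^2n\rho$ and $K=\rho L$. By Lemma \ref{L1} and \eqref{Ge},
\[
K\geq C^{-1}\ln n,\qquad \sqrt n=o(L),\qquad L=o(n),\qquad n\rho^cq^c\sim\gamma^{c+1}G_n .
\]
The \emph{offset} of slot $t$ at node $k$ is $(t-k/\gamma)/L$. The scaled count of a stream at node $k$ is $h(x)=N_k(\lfloor k/\gamma+xL\rfloor)/K$.

Node numbers such as $sn$ are rounded. For random quantities, $o(1)$ means convergence to zero in probability, and assertions hold with probability tending to one. ``Locally'' means uniformly over offsets in any fixed bounded set.

A stream has \emph{slope at most $M$} if
\[
h(x')-h(x)\leq M(x'-x)+o(1)(1+|x|+|x'|)\quad\text{uniformly over all }x<x' .
\]
This property passes to substreams. It has \emph{slope at least $a$} if, locally, $h(x')-h(x)\geq a(x'-x)-o(1)$ for $x<x'$.

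A stream $d$ is \emph{close to} $\Ber(u\rho)$ if $\|d-d'\|=o(\rho)$ for some $\Ber(u\rho)$ stream $d'$ coupled with it. Such a stream has slope at most $u$ and at least $u$. For $d'$ this follows from Kolmogorov's inequality on dyadic ranges, and (F3) applied to $|d-d'|$ transfers it to $d$.

The \emph{free path} from slot $t$ is defined by $f_0(t)=t$, with $f_k(t)$ the first opportunity of node $k$ after $f_{k-1}(t)$. It is monotone in $t$, and its increments are independent copies of $B$. Over $O(n)$ nodes, its offset therefore varies by $O(\sqrt n/L)=o(1)$.

In a canonical chain, each interval $(t_{k-1},t_k]$ contains an opportunity of node $k$. So the chain is no earlier than the free path from $t_0$, and no later than the analogous backward path from $t_m$. Using free paths from a finite grid of offsets, we obtain locally
\begin{equation}\label{tube}
\mathrm{offset}(t_0)-o(1)\leq\mathrm{offset}(t_k)\leq\mathrm{offset}(t_m)+o(1)\qquad(0\leq k\leq m).
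\end{equation}

\subsection{Transport through a block}

\begin{Lemma}\label{L3}
Consider a block of $\tau n$ nodes, $\tau>0$. Let its input have scaled count $h$ with slope at most $M$, and let $H$ be the scaled count of the lossless output. In (i) and (ii), the input may be any substream of a stationary input.
\begin{enumerate}
\item[(i)] Locally, $H(y)=\min_{0\leq z\leq2M\tau}\{h(y-z)+z^2/(4\tau)\}+o(1)$.
\item[(ii)] Suppose that packets are removed inside the block in any way, giving the output $\tilde H$. Then, locally for $y<y'$,
\[
\tilde H(y')-\tilde H(y)\geq H(y')-H(y)-X/K,
\]
where $X$ counts the removals with offsets in $[y-2M\tau-o(1),\,y'+o(1)]$.
\item[(iii)] Let the input be stationary with slope at least $a$. Let a second stationary input have slope at most $a'<a$, and let each increment of its scaled count have second moment bounded in $n$. Then their lossless outputs $d$ and $d'$ satisfy $\|(d'-d)^+\|=o(\rho)$.
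\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal S(x,y)$ be $S/K$, written in terms of offsets. We first show that, locally,
\begin{equation}\label{parab}
\mathcal S(x,y)=\frac{((y-x)^+)^2}{4\tau}+o(1).
\end{equation}
Use an auxiliary $\Ber(u\rho)$ input, with its count normalized to vanish at offset 0. Inserting one packet changes all counts by at most one. By (F2), the offset of an inserted packet grows by $u\tau+o(1)$ across the block. So the scaled output at $y$ is $uy-u^2\tau+o(1)$. By \eqref{conv}, for each fixed $u>0$ and $y$,
\begin{equation}\label{lin}
\mathcal S(x,y)\geq u(y-x)-u^2\tau-o(1)(1+|x|)\quad\text{for all }x,
\end{equation}
with equality, up to the same error, at a minimizer $x$.

Compare this equality with \eqref{lin} for $u\pm\delta$, and let $\delta\to0$. The minimizer satisfies $x=y-2u\tau+o(1)$, and there $\mathcal S(x,y)=u^2\tau+o(1)$. As $u$ and $y$ are arbitrary and $\mathcal S$ is nonnegative and monotone, \eqref{parab} follows. Monotonicity also makes \eqref{lin} locally uniform in $y$.

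(i) Let the canonical chain ending at $y$ start at $y-z$. By \eqref{tube}, $z\geq-o(1)$. If $z\geq0$, optimality gives
\[
\mathcal S(y-z,y)\leq h(y)-h(y-z)+\mathcal S(y,y)\leq Mz+o(1)(1+z).
\]
Together with \eqref{lin} for $u=M+1$, this bounds $z$. So $z$ minimizes $h(y-z)+(z^+)^2/(4\tau)$ on bounded sets, up to $o(1)$. For $z>2M\tau$, this expression exceeds its value at $2M\tau$ by at least $(z-2M\tau)^2/(4\tau)-o(1)$. Hence
\begin{equation}\label{start}
z\leq2M\tau+o(1),\qquad\text{and likewise}\qquad z\geq2a\tau-o(1)\ \text{ if the slope is at least }a .
\end{equation}
This proves (i).

(ii) Let $(t_k)$ be the lossless canonical chain ending at $y$. Let $(t_k')$ be the canonical chain ending at $y'$ in the line with removals. By \eqref{minplus},
\[
K\tilde H(y)\leq KH(y)-\sum_k\Lambda_k(t_{k-1}),\qquad K\tilde H(y')\geq KH(y')-\sum_k\Lambda_k(t_{k-1}').
\]
Subtract these inequalities, and locate the two chains by \eqref{tube} and \eqref{start}.

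(iii) Fix $y>0$, and consider slots $t$ with offsets in $(0,y]$. By \eqref{start}, for all these slots, the minimizer $t'$ of the first input at $t$ precedes the minimizer $t''$ of the second input at $t-1$. By \eqref{conv} and \eqref{monge},
\[
d(t)\geq S(t',t)-S(t',t-1)\geq S(t'',t)-S(t'',t-1)\geq d'(t).
\]
Let $h',H'$ be the scaled counts for the second input. Part (i) gives $H'(y)-H'(0)\geq h'(y)-h'(0)-C$, with $C$ independent of $y$.

Let $\mathcal E$ be the event that either conclusion fails, so $\Pr\{\mathcal E\}\to0$. The two increments just compared have the same mean up to $o(1)$, because the rate is preserved. Therefore
\[
\E[H'(y)-H'(0);\mathcal E]\leq C+\E[h'(y)-h'(0);\mathcal E]+o(1)=C+o(1).
\]
Thus $\limsup\|(d'-d)^+\|/\rho\leq C/y$. Let $y\to\infty$.
\end{proof}

\subsection{Counting the drops}

A \emph{box} $\mathcal R$ consists of the pairs $(k,t)$ with $sn<k\leq s'n$ and offset in $(x,x']$. Its area is $|\mathcal R|=(s'-s)(x'-x)$, and it contains about $nL|\mathcal R|$ pairs.

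\begin{Lemma}\label{L4}
Feed the lossy line with $\Ber(u\rho)$, and put $\beta=u^{c+1}/c$.
\begin{enumerate}
\item[(i)] The number of drops in a box $\mathcal R$ is at most $(\beta|\mathcal R|+o(1))K$, and so is its expectation. In particular, the total drop rate at nodes in $(sn,s'n]$ is at most $(\beta(s'-s)+o(1))\rho$.
\item[(ii)] For all $\kappa,M>0$ there is $C_\kappa$ such that, for $u\leq M$ and $\varepsilon\in(0,1)$, the total drop rate at the first $\varepsilon n$ nodes is at least $((1-\kappa)\beta\varepsilon-C_\kappa\varepsilon^2-o(1))\rho$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\xi$ be the lossless line with the same input. Fix a large $A$ and then a small $\delta$, and put
\[
T=\lfloor\delta\rho^{-2}\rfloor,\qquad T'=\lfloor\rho^{-2}(\ln n)^{-5}\rfloor,\qquad R=3\sqrt{T'\ln n},\qquad \psi=\Big(\frac{u\rho}{\gamma}\Big)^{c+1}\frac{q^c}{G_n}.
\]
Then $G_T\sim G_{T'}\sim G_n$ and $n\psi\sim\beta\rho$. Both $T'/T$ and $\rho R$ are $o(1/G_n)$. Divide time into \emph{frames} $(jT,(j+1)T]$. A box meets $O(n/T)=O(K)$ frames, and contains $O(L)$ nodes in each slot.

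By (F2), each packet of $\xi$ performs a walk with Bernoulli($v$) steps. Consider the packets that visit nodes up to $Cn$ during the slots $|t|\leq Cn$. Let $\mathcal D$ be the event that each of them, once it has entered, advances $vi\pm3\sqrt{i\ln n}$ nodes in every interval of $i$ such slots. Hoeffding's inequality and a union bound give $\Pr\{\mathcal D^c\}=O(n^{-10})$. On $\mathcal D$, the offset of a packet changes within one frame by $O(\sqrt{\ln n}/K)=o(1)$.

\emph{Step 1: drops are bounded by marked meetings.} A group of $\xi$ \emph{meets} in slot $t$ if all its members are at one node. Mark the meeting if at least one of the following holds:
\begin{enumerate}
\item[(a)] $t$ is among the last $T'$ slots of its frame;
\item[(b)] the group does not meet again in $(t,t+T']$;
\item[(c)] a member shares a node with a nonmember in some slot of $[t,t+T']$.
\end{enumerate}
The last meeting of a group in a frame is always marked.

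Let the $Q_k$ lossy packets at node $k$ be carried by the first $Q_k$ packets of $\xi$ there. A lossy packet moves with its carrier, and carriers are exchanged only within a node. At a drop, the arriving packet of $\xi$ and its $c$ predecessors meet. Charge the drop to this group.

Just after the drop, the group carries at most $c$ lossy packets. So if it is charged at times $t_1<t_2$, a member shares a node with a nonmember at some time $t^*\in[t_1,t_2]$. Take the last meeting of the group in $[t_1,t_2)$ that is not later than $t^*$. It satisfies (c) if it is within $T'$ slots of $t^*$, and (b) otherwise. Thus, in each frame, a group is charged at most as many drops as it has marked meetings.

\emph{Step 2: the mean number of marked meetings.} By (F2), the expected number of meetings at a given pair $(k,t)$ is $\E(\xi_k-c)^+\sim\psi G_n$. Meetings of type (a) therefore contribute $O(KG_nT'/T)=o(K)$ to a box. By group domination, those of type (b) contribute at most $(1+o(1))\psi G_ne_{T'}\sim\psi$ per pair.

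On $\mathcal D$, type (c) requires either $k\leq2R+1$ or a nonmember within $2R$ nodes in slot $t$. These cases contribute $O(RL\rho^{c+1})=o(K)$ and $O(nLR\rho^{c+2})=o(K)$, respectively. The second estimate covers all meetings with $\xi_k>c+1$. There are at most $O(n^2)$ other meetings in the box, so $\mathcal D^c$ contributes $o(1)$.

Let $\mathcal R^+$ be $\mathcal R$ enlarged by a small fixed margin, and let $Z$ count the marked meetings in it. We have shown that
\begin{equation}\label{EZ}
\E Z\leq(\beta|\mathcal R^+|+o(1))K .
\end{equation}
On $\mathcal D$, the number $X$ of drops in $\mathcal R$ is at most $Z$, and always $X=O(n^2)$. This proves the bound on the expectation in (i).

\emph{Step 3: concentration.} Call a group in slot $jT$ \emph{good} if its gap vector lies in the set $\mathcal B$ of Lemma \ref{L2}, each member is alone at its node, and the $\lfloor A\sqrt T\rfloor$ nodes ahead of its leader are empty. Good groups in one slot are disjoint.

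A good group \emph{succeeds} if the chain \eqref{gap}, driven by its coins, reaches 0 in the next $T$ slots. Given the past, successes are independent, with probabilities $F_T(y)$. By Lemma \ref{L2}(ii), these probabilities are at most
\[
\bar F=CA^cT^{1-c/2}/G_T=O(1/K).
\]
By (F2) and Lemma \ref{L2}(i), the expected number of successes with leader at a given node $k>cA\sqrt T$ is at least
\begin{equation}\label{succ}
(1-C/A-CA\sqrt\delta-o(1))\,\psi T\geq(1-\kappa)\,\psi T .
\end{equation}
The last inequality holds for suitable $A$ and $\delta$, uniformly in $u\leq M$.

Let $I$ count the successes whose leader starts in $\mathcal R$. Let $W_j$ be the conditional expectation, given the past, of the contribution of slot $jT$. The martingale sum $I-\sum_jW_j$ has variance at most $\E I=O(K)$.

Each $W_j$ is a sum over leader positions. By (F2), terms more than $(c+1)A\sqrt T$ nodes apart are independent. Leaders of good groups are more than $A\sqrt T$ apart. Hence $\mathrm{Var}\,W_j\leq(2c+3)\bar F\,\E W_j$. By \eqref{cap}, $\E W_j=O(L\psi T)=O(1)$, so $\mathrm{Var}\,W_j=O(1/K)$.

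Summing standard deviations over the $O(K)$ frames gives $\E|I-\E I|=O(\sqrt K)$. With \eqref{succ}, this yields $I\geq((1-\kappa)\beta|\mathcal R|-o(1))K$.

Each success produces a meeting of its group in the frame, and hence a marked meeting. So $Z\geq I$ on $\mathcal D$. Comparing this lower bound on $Z$ with \eqref{EZ} gives
\[
\E\big(Z/K-(1-\kappa)\beta|\mathcal R|\big)^+\leq\beta|\mathcal R^+|-(1-\kappa)\beta|\mathcal R|+o(1).
\]
Since $X\leq Z$ on $\mathcal D$, letting $\kappa$ and the margin tend to zero completes (i).

\emph{Step 4: the lower bound.} Consider the good groups in slot 0 with leader in $(cA\sqrt T,\,\varepsilon n-T]$. If the lossy line has a packet at all $c+1$ nodes of such a group, these packets form a group of the lossy line. By group domination, one of them is dropped within $T$ slots, at a node up to $\varepsilon n$, with probability at least $F_T(y)$.

The probability that $\xi_k\geq1$ and $Q_k=0$ is $(u\rho-\|d_k\|)/\gamma$. By (i), the expected number of such nodes $k\leq\varepsilon n$ is at most $C\varepsilon^2n\rho$. Each spoils at most one good group. By \eqref{succ}, the expected number of drops in $T$ slots is at least
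\[
(1-\kappa-o(1))\,\varepsilon n\psi T-C\varepsilon^2n\rho\bar F .
\]
Divide by $T$ and use $n\bar F/T\leq C_\kappa$ to obtain (ii).
\end{proof}

\section{Proof of Theorem \ref{T1}}

We first treat Bernoulli inputs whose rate is already of order $\rho$.

\begin{Lemma}\label{L5}
Let $M,s>0$. With input $\Ber(M\rho)$, the lossy output at node $sn$ is close to $\Ber((M^{-c}+s)^{-1/c}\rho)$.
\end{Lemma}

\begin{proof}
Consider first $\varepsilon n$ nodes with input $\Ber(u\rho)$, where $u\leq M$ and $\varepsilon$ is small. Put $\beta=u^{c+1}/c$ and $\varepsilon'=\varepsilon-\varepsilon^2$. By (F1) and (F2), every intermediate stream has slope at most $u$.

Split the first $\varepsilon'n$ nodes into equal blocks of $\tau n$ nodes. Suppose that the input of one block satisfies, locally,
\[
h(x')-h(x)\geq a(x'-x)-e-o(1)\qquad(x<x').
\]
The formula in Lemma \ref{L3}(i) commutes with translations, so the lossless output satisfies the same inequality. Lemma \ref{L4}(i) holds locally uniformly in the offsets of the box, by a finite grid argument. Lemma \ref{L3}(ii) then shows that the lossy output satisfies the inequality with $(a,e)$ replaced by $(a-\beta\tau,\,e+2u\beta\tau^2)$.

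Starting from $(u,0)$, we reach $(u-\beta\varepsilon',\,2u\beta\varepsilon'\tau)$. Since $\tau$ can be arbitrarily small, the stream at node $\varepsilon'n$ has slope at least $u-\beta\varepsilon'$.

Pass an independent $\Ber((u-\beta\varepsilon)\rho)$ stream through the lossless version of the remaining $\varepsilon^2n$ nodes. Its output $d'$ is again Bernoulli. By Lemma \ref{L3}(iii), $d'$ is contained, up to rate $o(\rho)$, in the lossless output of the stream at node $\varepsilon'n$. By Lemma \ref{L4}(i), that output exceeds the true output $d_{\varepsilon n}$ by a rate of at most $(\beta\varepsilon^2+o(1))\rho$. Using Lemma \ref{L4}(ii) as well,
\begin{equation}\label{step}
\|d_{\varepsilon n}-d'\|=\|d_{\varepsilon n}\|-\|d'\|+2\|(d'-d_{\varepsilon n})^+\|
\leq\big(\kappa\beta\varepsilon+(C_\kappa+2\beta)\varepsilon^2+o(1)\big)\rho .
\end{equation}

Now take $\varepsilon=s/J$ and repeat this step $J$ times, each time feeding the new Bernoulli stream into the next block. The rates $u_j\rho$ obey $u_0=M$ and $u_{j+1}=u_j-\varepsilon u_j^{c+1}/c$. By \eqref{contr}, the errors \eqref{step} add up to at most $s(C\kappa+C_\kappa'\varepsilon+o(1))\rho$.

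As $J\to\infty$, Euler's scheme gives $u_J\to(M^{-c}+s)^{-1/c}$. Two Bernoulli streams can be coupled at a distance equal to the difference of their rates. Letting $n\to\infty$, then $J\to\infty$, and then $\kappa\to0$ proves the lemma.
\end{proof}

From now on, $d_k$ is the stream of the original model with source rate $p$. The next lemma controls the effect of the heavily loaded first nodes.

\begin{Lemma}\label{L6}
Let $N\geq1$, $1\leq z\leq1/\rho_N$ and $R=\lceil1/(z\rho_N)\rceil$. There is a node $k\in[N,2N)$ at which $d_k$ splits into two stationary streams. The first, called sparse, has at most $c$ packets in any $R$ consecutive slots. The second has rate at most $Cz^{-2}\rho_N$, with $C$ independent of $N$ and $z$.
\end{Lemma}

\begin{proof}
For any integer $R\geq1$, call a departure in slot $t$ \emph{tight} if the same node has at least $c$ departures in $(t-R,t)$. The other departures form a sparse stream. Let $\varphi_k(R)$ be the rate of tight departures from node $k$, so that $\varphi_k(R)\geq\theta_k-c/R$.

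Put $T=A_0^2R^2$. Take a tight departure from node $k$ together with its $c$ predecessors. In the next slot, either one of them has been dropped, or they form a group within nodes $k+1,\dots,k+R$. By group domination and Lemma \ref{L2}(iii), one of them is dropped at a node in $(k,k+2T]$ with probability at least $C^{-1}T^{1-c/2}/G_T$.

A packet belongs to at most $c+1$ such sets, so
\[
\varphi_k(R)\leq CT^{c/2-1}G_T\,(\theta_k-\theta_{k+2T}).
\]
Summing over $k$ and using $G_T\leq CG_R$,
\begin{equation}\label{tight}
\sum_{k\geq N}\varphi_k(R)\leq CR^cG_R\,\theta_N .
\end{equation}

For $0<y\leq1$, take $R=\lceil2c/y\rceil$. Every node with $\theta_k\in[y,2y)$ has $\varphi_k(R)\geq y/2$. Applying \eqref{tight} from the first such node shows that there are at most $Cy^{-c}G_{\lceil1/y\rceil}$ of them.

Since $\theta_k$ is nonincreasing, summing over $y=\theta_N,2\theta_N,4\theta_N,\dots$ gives $N\leq C\theta_N^{-c}G_{\lceil1/\theta_N\rceil}$. If $\theta_N\geq1/N$, this yields $\theta_N\leq C\rho_N$. Otherwise that bound is immediate.

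Finally, take $R$ as in the statement, so $G_R\leq CG_N$. By \eqref{tight}, some $k\in[N,2N)$ satisfies
\[
\varphi_k(R)\leq C(z\rho_N)^{-c}G_N\rho_N/N\leq Cz^{-c}\rho_N .\qedhere
\]
\end{proof}

We now prove the following statement, whose case $s=1$ is Theorem \ref{T1}:
\begin{equation}\label{profile}
d_{sn}\text{ is close to }\Ber(s^{-1/c}\rho)\text{ for every fixed }s>0 .
\end{equation}

Fix $s_0\in(0,s/4)$ and $z\geq1$. Apply Lemma \ref{L6} with $N=s_0n$, noting that $\rho_N/\rho\to s_0^{-1/c}$. The sparse stream at the resulting node $k$ has slope at most $M=czs_0^{-1/c}$.

Compare it with an independent $\Ber((M+1)\rho)$ stream over the next $N$ nodes. By Lemma \ref{L3}(iii), (F1) and (F2), there is a $\Ber((M+1)\rho)$ stream $d'$ with
\[
\|(d_{k+N}-d')^+\|\leq Cz^{-2}\rho_N+o(\rho).
\]
Pass both streams through $(s-4s_0)n$ further lossy nodes. By Lemma \ref{L5} and (F1),
\[
\limsup_n\theta_{sn}/\rho\leq(s-4s_0)^{-1/c}+Cz^{-2}s_0^{-1/c}.
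\]
Letting $z\to\infty$ and then $s_0\to0$ gives $\limsup\theta_{sn}/\rho\leq s^{-1/c}$.

Conversely, for every $M$ and all large $n$, the source contains a $\Ber(M\rho)$ substream. By (F1), $d_{sn}$ contains its lossy output, which is close to $\Ber((M^{-c}+s)^{-1/c}\rho)$ by Lemma \ref{L5}. The remaining packets of $d_{sn}$ have rate at most
\[
\big(s^{-1/c}-(M^{-c}+s)^{-1/c}+o(1)\big)\rho .
\]
Letting $M\to\infty$ proves \eqref{profile}, and with it Theorem \ref{T1}.\qed

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C2}}

\subsection{Reduction to a draining time}

Call a packet \emph{old} if its timestamp is negative, and \emph{new} otherwise. Let $D_k^-$ be the last slot in which an old packet leaves node $k$, and $D_k^+$ the first slot in which a new one does. Order is preserved, so these are consecutive departures.

We have $\Delta_n(t)>j$ exactly when no packet with timestamp at least $t-j$ has been delivered by slot $t$. By stationarity, $\Delta_n$ has the same law as $D_n^+$.

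No packet is faster than its free path, so
\begin{equation}\label{low}
D_n^+\geq f_n(0).
\end{equation}
By (F1), the free path of any source packet ends in a slot in which $d_n=1$. Apply this to the first packet with timestamp at least $2b$, where $b\geq1$. By Chebyshev's inequality, its free path ends in $(n/\gamma+b,\,n/\gamma+3b]$ except with probability $Cn/b^2$. Hence
\begin{equation}\label{up}
\Pr\{D_n^+>n/\gamma+3b\}\leq\Pr\{D_n^->n/\gamma+b\}+Cn/b^2 .
\end{equation}

Old packets are ahead of new ones at every node. They therefore form a line of their own, whose removals are a subset of the drops. From any node onward, their departures are contained in those of a lossless line fed with the old packets. This holds for every choice of the dropped positions.

\subsection{A tail bound}

\begin{Lemma}\label{L7}
For all $n\geq2$ and $z\geq1$, $\Pr\{D_n^->n/\gamma+Czn\rho_n\}\leq Cz^{-2}$, with $C$ independent of $n$ and $z$.
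\end{Lemma}

\begin{proof}
We claim that for all $N,z\geq1$ there is a node $k\in[N,2N)$ such that, for every $t$ and every $m\leq4N$,
\begin{equation}\label{dyad}
\Pr\{D_k^-\leq t,\ D_{k+m}^->t+m/\gamma+C_1zN\rho_N\}\leq Cz^{-2}.
\end{equation}
Note that $N\rho_N^2$ is bounded away from zero, and that we may assume $z$ large. Put $r=2(c+1)z\rho_N$.

Suppose that $r>\gamma/2$, and take any $k$. A node holds at most $c$ packets, so $D_i^-$ is no later than the $c$th opportunity of node $i$ after $D_{i-1}^-$. If $D_k^-\leq t$, then $D_{k+m}^--t$ is at most a sum of $cm$ copies of $B$. This sum has variance $O(N)$, and mean at most $C_1zN\rho_N/2$ for large $C_1$. Chebyshev's inequality gives \eqref{dyad}.

Suppose that $r\leq\gamma/2$, and take $k$ from Lemma \ref{L6}. By (F3), except with probability $Cz^{-3}$, the stream $d_k$ has at most $c+rj/2$ packets in $(t-j,t]$ for every $j$.

Put $g=\lceil zN\rho_N\rceil$, so that $rg\geq z^2/C\geq2c$. Take an independent $\Ber(r)$ stream, with a packet inserted in slot $t+g$ and none afterwards. By Kolmogorov's inequality on dyadic ranges, it has at least $r(j+g)/2$ packets in $(t-j,t+g]$ for every $j\geq0$, except with probability $C/(rg)\leq Cz^{-2}$.

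By \eqref{conv}, a lossless block whose input stops has delivered everything by slot $t^*$ exactly when, for all $t'$, the number of input packets after $t'$ is at most $S(t',t^*)$. So, outside the two exceptional events, $D_k^-\leq t$ implies that $D_{k+m}^-$ is no later than the exit time of the inserted packet. By (F2), this time has mean at most $t+g+m/\gamma+Cmr$ and variance $O(N)$. Chebyshev's inequality again gives \eqref{dyad}.

Now choose $J$ with $2^{J+1}\leq n<2^{J+2}$. For $0\leq j\leq J$, let $k_j$ be the node given by the claim for $N=2^j$ and $z_j=2^{(J-j)/4}z$. Put $k_{J+1}=n$. Then $k_0=1$, and $\Pr\{D_1^->z\}\leq Cz^{-2}$.

Apply \eqref{dyad} successively from $k_j$ to $k_{j+1}$, each time with the deterministic bound from the preceding step. The lemma follows because $\sum_jz_j^{-2}\leq Cz^{-2}$ and, as $1-1/c\geq1/2$, $\sum_jz_j2^j\rho_{2^j}\leq Czn\rho_n$.
\end{proof}

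\subsection{Proof of Theorem \ref{T2}}

We have $a_n=Lc/(c-1)$. By \eqref{low}, \eqref{up} and Lemma \ref{L7}, the variables $(D_n^+-n/\gamma)/L$ are uniformly integrable. It remains to show that they converge in probability to $c/(c-1)$.

For fixed $s>0$, let $x(s)$ be the offset of $D_{sn}^-$. It is bounded above in probability by Lemma \ref{L7}. The offset of the next departure $D_{sn}^+$ is at least $-o(1)$ by \eqref{low}. By \eqref{profile}, consecutive departures locally differ in offset by $o(1)$. So $x(s)$ is bounded in probability, and $D_{sn}^+$ has offset $x(s)+o(1)$. Moreover, for every $z\geq1$,
\begin{equation}\label{early}
-o(1)\leq x(s)\leq Czs^{1-1/c}\quad\text{with probability at least }1-Cz^{-2}-o(1).
\end{equation}

Fix $s_0\in(0,1)$. Let $s\in[s_0,1]$, $u=s^{-1/c}$ and $\beta=u^{c+1}/c$, and take $\tau$ so small that $\beta\tau<u/2$. Consider the block of nodes $(sn,(s+\tau)n]$.

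By \eqref{profile}, its input satisfies $h(x)=h(0)+ux+o(1)$ locally. By Lemma \ref{L3}(i), its lossless output satisfies $H(y)=h(0)+uy-u^2\tau+o(1)$. If only the old packets are fed in, the lossless output is
\begin{equation}\label{old}
\min\{H(y),h(x(s))\}=h(x(s))-u\,\big(x(s)+u\tau-y\big)^++o(1).
\end{equation}
Its last departure occurs when $H$ reaches $h(x(s))$, at offset $x(s)+u\tau+o(1)$. By domination,
\[
x(s+\tau)\leq x(s)+u\tau+o(1).
\]

For the reverse bound, note that \eqref{profile} and \eqref{contr} transfer Lemma \ref{L4}(i) to this block. Locally, it has at most $(\beta\tau w+o(1))K$ drops in any offset interval of length $w$.

Apply Lemma \ref{L3}(ii) to the old packets, with $y'=x(s)+u\tau$ and $y=y'-4\beta\tau^2$. By \eqref{old}, the number of old departures with offsets in $(y,y']$, divided by $K$, is at least
\[
4u\beta\tau^2-\beta\tau(4\beta\tau^2+2u\tau)-o(1)=2\beta\tau^2(u-2\beta\tau)-o(1).
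\]
This is positive, so $x(s+\tau)\geq y$. Together, the two bounds give
\[
\big|x(s+\tau)-x(s)-s^{-1/c}\tau\big|\leq4\beta\tau^2+o(1).
\]

Sum over a partition of $[s_0,1]$, and let its mesh tend to zero after $n\to\infty$. We obtain
\[
x(1)-x(s_0)\to\int_{s_0}^1s^{-1/c}\,ds\quad\text{in probability}.
\]
By \eqref{early}, we may now let $s_0\to0$. Hence $x(1)\to c/(c-1)$ in probability, which proves Theorem \ref{T2}.\qed

\subsection{Proof of Corollary \ref{C2}}

The identity in law of $\Delta_n$ and $D_n^+$, and the bounds \eqref{low} and \eqref{up}, also hold for $c=1$. In that case $D_k^-$ is no later than the first opportunity of node $k$ after $D_{k-1}^-$, so $D_n^-\leq f_n(0)$. By \eqref{up}, $\Pr\{D_n^+>n/\gamma+3b\}\leq Cn/b^2$. Together with \eqref{low}, this gives
\[
0\leq\overline\Delta_n^{(1)}-n/\gamma\leq C\sqrt n .
\]
By Theorem \ref{T2} and Lemma \ref{L1}, the corresponding excess has order $\sqrt{n\ln n}$ for $c=2$ and $n^{1-1/c}$ for $c\geq3$. These orders increase strictly with $c$, and the corollary follows.\qed

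\end{document}
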